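# One Feature per Grouping Function: A Label Complexity Hierarchy for Linear Large Margin Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shen (2007) relax the transductive support vector machine (TSVM) by fitting two coupled functions, one that groups the unlabeled data and one that classifies. We show how many labels this relaxation can save, and that it can itself be improved by the same factor. Our results concern global minimizers of linear machines in a Gaussian model of dimension $p+1$ with $k$ hidden cluster features. Suppose first that the input distribution is known and the target error is a small constant. For $k=1$, TSVM needs order $p$ labels even with oracle tuning, whereas the two-function machine needs a number independent of $p$. For $k=2$, the two-function machine needs order $p$ labels, and a second grouping function removes this dependence. The same gap separates $k-1$ from $k$ grouping functions for every $k\ge2$, and its order is the largest possible for linearly separable problems. For ψ-learning we also find the exact limiting error when the number of labels diverges and is $o(p)$. For narrow cluster gaps and machines without intercepts, the first two separations persist, up to a logarithm, with polynomially many unlabeled instances.

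**Keywords:** grouping, label complexity, lower bounds, regularization, transductive support vector machines

## 1. Introduction

Margin methods use unlabeled data by rewarding a decision function for staying away from zero. In TSVM (Vapnik, 1998), its smoothed version (Chapelle and Zien, 2005) and entropy minimization (Grandvalet and Bengio, 2004), the rewarded function is the classifier itself. Wang and Shen (2007) reward a separate grouping function $g$ and tie the classifier $f$ to it through a penalty on $\|f-g\|^2$. With the hinge loss and the ψ-loss, their machines are called SSVM and SPSI.

In their Section 2.2, Wang and Shen argue that this freedom lets SSVM reduce approximation and estimation errors together, while TSVM has to trade one against the other. The support for this is experimental, along with upper bounds there and in Wang, Shen and Pan (2007). Upper bounds cannot show that one machine is better than another. This leaves two questions: how many labels can the second function save, and is there a reason to stop at two?

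Later theory has mostly made other comparisons. Darnstädt, Simon and Szörényi (2013) and Göpfert et al. (2019) separate semi-supervised from supervised learning. Ţifrea et al. (2023) compare semi-supervised, supervised and unsupervised rates for Gaussian mixtures. Krijthe and Loog (2018) rule out guaranteed improvement of the surrogate loss for decreasing margin losses. Closest to our work, Chen et al. (2020) show that self-training from a good initial classifier discards Gaussian features in favor of well separated ones. This is a benefit in their setting, where the Gaussian features are spurious. We know of no earlier label complexity separation between TSVM and SSVM, or between SSVM and a machine with more functions.

We study a model in which the label depends on one ordinary feature and $k$ cluster features hidden among $p$ directions. When the input distribution is known and the number of labels is $o(p)$, each grouping function of a globally optimal linear machine recovers at most one cluster feature. This holds for all values of the regularizers simultaneously. For ψ-learning a matching upper bound holds as the number of labels grows. TSVM fails already at $k=1$, because it cannot combine the cluster feature with the ordinary one.

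Several ingredients come from elsewhere. The model is of the kind used in non-Gaussian component analysis (Blanchard et al., 2006). Ng (2004) proved lower bounds linear in the dimension for rotation invariant supervised learners. Sagawa et al. (2020) used the fact that fitting labels through noise coordinates can cost less norm than using a true feature. Our upper bounds follow the usual reasoning for regularization toward an auxiliary hypothesis, as in Kuzborskij and Orabona (2017). The main new tool is a comparison inequality for the grouping loss, Lemma 6.

Section 2 defines the machines. Section 3 presents the model and the theory for a known input distribution, and Section 4 treats finite unlabeled samples. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. Methodology

### 2.1 Machines With Several Grouping Functions

Let $(X_i,Y_i)_{i=1}^{n_l}$ be an independent labeled sample with $Y_i\in\{-1,1\}$, and let $GE(f)=P(Y\ne\mathrm{Sign}(f(X)))$. For $g(x)=b+w^Tx$, write $\|g\|_-=\|w\|$ and $\|g\|^2=b^2+\|w\|^2$. The machine with $m$ grouping functions minimizes

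$$
C_1\sum_{i=1}^{n_l}L(Y_if(X_i))+C_2\sum_{j=1}^m\mathcal U(g_j)+\frac{C_3}{2}\Big\|f-\sum_{j=1}^m g_j\Big\|^2+\frac12\sum_{j=1}^m\|g_j\|_-^2 \tag{1}
$$

over linear functions $f,g_1,\dots,g_m$, and classifies by the sign of the minimizing $\hat f$.

The regularizers $C=(C_1,C_2,C_3)$ satisfy $0\le C_1,C_2<\infty$ and $0<C_3\le\infty$. The value $C_3=\infty$ imposes $f=\sum_jg_j$. In Section 3, $\mathcal U(g)=EU(g(X))$. In Section 4, it is the average of $U(g(\cdot))$ over $n_u$ unlabeled instances. Unless stated otherwise, $U$ is the hat loss $U(z)=(1-|z|)_+$.

We consider two conventions. *With intercepts*, $f$ and $g_1$ have intercepts and $g_2,\dots,g_m$ do not. *Without intercepts*, none of the functions has one. For centered inputs, the second convention amounts to the usual balancing constraint that each function have mean zero.

Our upper bounds use the hinge loss $L(z)=(1-z)_+$ or the ψ-loss $L=2\ell$, where $\ell(z)=\min(1,(1-z)_+)$.

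### 2.2 Connection With SSVM, SPSI and TSVM

For $m=1$ with intercepts, (1) is the cost function (2) of Wang and Shen (2007), after rescaling $C_2$. The hinge loss gives SSVM and the ψ-loss gives SPSI. The hinge loss with $m=1$ and $C_3=\infty$ gives TSVM.

For single-function machines we allow more general grouping losses. Call $U$ *admissible* if $U(z)=F(z^2)$, where $F$ is continuous, convex and nonincreasing on $[0,\infty)$, with limit zero at infinity. Examples are $L(|z|)$ for the hinge, squared hinge, ψ, logistic and sigmoid losses. The loss $e^{-3z^2}$ and the binary entropy of $1/(1+e^{-z})$ are also admissible.

## 3. Statistical Learning Theory

### 3.1 Model and Theorems

Fix $k\ge1$ and $\gamma\in(0,1]$. Throughout, $G$ is a standard normal variable independent of everything else, $\phi$ is its density, and $z_\gamma=P(|G|\ge\gamma)$.

Let $u_1,\dots,u_k$ be orthonormal vectors in $\mathbb R^p$. Take the following independent variables:

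- $V$ is standard normal.
- $\xi_1,\dots,\xi_k$ have density $q(t)=\phi(t)I(|t|\ge\gamma)/z_\gamma$.
- $N$ is standard normal on the orthogonal complement of $u_1,\dots,u_k$.

Define

$$
X=\Big(V,\ p^{-1/2}\Big(\sum_{i=1}^k\xi_iu_i+N\Big)\Big),\qquad Y=\mathrm{Sign}(V+\xi_1+\dots+\xi_k). \tag{2}
$$

Thus $X$ is a Gaussian vector with $k$ orthogonal slabs removed. The second moment $E\|X\|^2$ is bounded in $p$, and the Bayes rule is linear with error zero.

Put $f_m=V+\xi_1+\dots+\xi_m$ and

$$
\epsilon_{k,m}=GE(f_m)=\tfrac12P\big(|\xi_{m+1}+\dots+\xi_k|>|f_m|\big).
$$

The omitted features are symmetric, so $\epsilon_{k,m}$ is the smallest error of any classifier that depends only on $V$, $N$ and $m$ of the cluster features. We have $0<\epsilon_{k,m}<1/2$ for $m<k$, and $\epsilon_{k,k}=0$.

All results of this section assume (2) and $\mathcal U(g)=EU(g(X))$. They hold with or without intercepts. A minimizer always means a global minimizer.

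**Theorem 1** *(Lower bound for $m$ grouping functions) Let $1\le m<k$. There are $\kappa,\delta_0>0$, depending only on $(k,\gamma)$, with the following property. If $1\le n_l\le\delta p$ and $\delta\le\delta_0$, then with probability at least $1-2e^{-\delta p}$, every minimizer of (1), for every loss $L$ and every $C$, satisfies*

$$GE(\hat f)\ge\epsilon_{k,m}-\kappa\sqrt\delta .$$

One event serves for all $C$. The bound therefore applies even when the regularizers are tuned on the true generalization error.

**Theorem 2** *(Lower bound for a single function) Let $k=m=1$ and $C_3=\infty$. For each $\varepsilon>0$ there is $\delta>0$, depending only on $(\gamma,\varepsilon)$, with the following property. If $1\le n_l\le\delta p$, then with probability at least $1-2e^{-\delta p}$, every minimizer of (1), for every $L$, every admissible $U$ and every $(C_1,C_2)$, satisfies*

$$GE(\hat f)\ge z_\gamma/4-\varepsilon .$$

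**Theorem 3** *(Upper bound) Let $L$ be the ψ-loss and $1\le m\le k$, or let $L$ be the hinge loss and $m=k$. Set $\rho=n_l^{1/5}/\gamma$, $C_1=p\rho^3/(2n_l)$ and $C_3=p$. Let $C_2$ exceed a finite threshold that depends only on $(n_l,p,k,\gamma)$. Then, with probability at least $1-\kappa n_l^{-1/2}$, a minimizer of (1) exists and every minimizer satisfies*

$$GE(\hat f)\le\epsilon_{k,m}+\kappa n_l^{-1/5},$$

*where $\kappa$ depends only on $(k,\gamma)$.*

Define the *label complexity* of a machine at level $\varepsilon$ as the least $n_l\ge1$ for which, with probability at least $1/2$, some $C$ has a minimizer with error at most $\varepsilon$.

**Corollary 4** *Fix $k$ and $\gamma$, and let $p\to\infty$.*

*(i) For the ψ-loss and $1\le m\le k$, if $n_l\to\infty$ and $n_l/p\to0$, then $\inf_C GE(\hat f)\to\epsilon_{k,m}$ in probability.*

*(ii) For the hinge loss or the ψ-loss, the machine with $m=k$ has label complexity $O(1)$ at every fixed level $\varepsilon>0$. A machine with $1\le m<k$ has label complexity $\Theta(p)$ at every fixed level $0<\varepsilon<\epsilon_{k,m}$.*

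*(iii) For $k=1$, TSVM has label complexity $\Theta(p)$ at every fixed level $0<\varepsilon<z_\gamma/4$.*

On any linearly separable problem, these machines reach a fixed error with $O(p)$ labels by ignoring the unlabeled data. No such problem can therefore separate two of them by a larger order.

### 3.2 Theoretical Examples

As $\gamma\to0$, we have $z_\gamma\to1$ and $\epsilon_{k,m}\to\pi^{-1}\arccos\sqrt{(m+1)/(k+1)}$. The numbers below refer to this limit and to $1\ll n_l\ll p$.

**One cluster feature.** Let $Y=\mathrm{Sign}(V+\xi_1)$. The error of TSVM is at least about $1/4$ under every tuning, and the same holds for entropy minimization. The errors of SSVM and SPSI tend to zero: $g$ can supply $\xi_1$, while $f-g$ supplies $V$.

**Two cluster features.** Let $Y=\mathrm{Sign}(V+\xi_1+\xi_2)$. Now SSVM and SPSI have error at least about $0.196$ under every tuning, and tuned SPSI attains this value. With a second grouping function, the error tends to zero.

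The two failures have the same cause. A function that mixes a cluster feature with a comparable amount of another feature has no gap at zero. Its grouping loss can then be matched, at much smaller norm, by enlarging the coefficient of $V$ or the intercept. Its values on the labeled sample can be restored cheaply through $N$. Such a function is therefore never optimal.

## 4. Finite Unlabeled Samples

The threshold for $C_2$ in Theorem 3 comes from a compactness argument, and it gives no polynomial bound on the number of unlabeled instances. The next theorem gives such a bound for the first two levels of the hierarchy.

**Theorem 5** *Assume (2) with $k\in\{1,2\}$ and fixed $\gamma\le1/200$. Consider (1) without intercepts, with the hinge loss or the ψ-loss, and with $\mathcal U$ computed from $n_u$ independent unlabeled instances. Let $p\to\infty$ with $p^9\le n_u\le e^{\sqrt p}$.*

*(i) There is $\delta_1>0$, depending only on $\gamma$, such that the following holds with probability tending to one when $1\le n_l\le\delta_1p/\log n_u$. For $k=1$, every minimizer with $m=1$ and $C_3=\infty$ has $GE(\hat f)\ge1/50$, whatever $(C_1,C_2)$ is. For $k=2$, every minimizer with $m=1$ has $GE(\hat f)\ge1/50$, whatever $C$ is.*

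*(ii) Let $m=k$ and $C=(1/n_l,\ p^7,\ 2\gamma^3)$. If $n_l\to\infty$, however slowly, then every minimizer has $GE(\hat f)\le2\gamma+o_P(1)$.*

At $n_u=p^9$, each of the first two steps thus reduces the number of labels from at least order $p/\log p$ to a constant. We have not optimized the exponent 9.

## 5. Discussion

The advantage over TSVM that Wang and Shen anticipated is real: in model (2), with a known input distribution, it has the largest possible order. Their machine is in turn the second level of a strict hierarchy, and every further level gains the same factor on a suitable problem. This does not conflict with asymptotic bounds for a fixed distribution, since our dimension grows faster than the labeled sample.

The lower bounds are statements about the cost functions (1), not about all algorithms. They concern linear functions and global minimizers, and they do not cover the stationary points returned by difference convex programming. The Bayes boundary in (2) is built from cluster features but does not itself lie in a gap. Finally, with a finite unlabeled sample we have proved lower bounds only for $m=1$ without intercepts. The other finite-sample cases remain open.

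## Appendix A. Technical Proofs

Write $n=n_l$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $(k,\gamma)$, and on $\theta$ where that parameter is given. Let $\xi=(\xi_1,\dots,\xi_k)^T$, and denote the variables of the $i$th labeled instance by $V^{(i)},\xi^{(i)},N^{(i)}$.

Every linear function can be written as

$$
g(X)=b+cV+a^T\xi+\nu^TN,\qquad \|g\|_-^2=c^2+p(\|a\|^2+\|\nu\|^2), \tag{3}
$$

where $\nu$ lies in the *noise space*, the orthogonal complement of $u_1,\dots,u_k$. The law of $g(X)$ is that of $b+a^T\xi+sG$, with $s^2=c^2+\|\nu\|^2$. Put

$$A=\max_i|a_i|,\qquad \tau^2=\|a\|^2-A^2+s^2 .$$

Call $(b',a',s')$ an *$(\eta,\Lambda)$-replacement* of $(b,a,s)$ if $a'$ is obtained from $a$ by setting some coordinates to zero, $b'=0$ whenever $b=0$, and, with $\varrho=\|a-a'\|$,

$$
|b'-b|\le\Lambda\varrho,\qquad \eta^2\varrho^2\le s'^2-s^2\le\Lambda^2\varrho^2,
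$$

$$
EU(b'+a'^T\xi+s'G)\le EU(b+a^T\xi+sG).
$$

**Lemma 6** *(i) For each $\theta\in(0,1/4]$ there are $\eta\in(0,1/2]$ and $\Lambda\ge1$, depending only on $(k,\gamma,\theta)$, such that for every admissible $U$, every triple with $\tau\ge\theta A$ has an $(\eta,\Lambda)$-replacement with $a'=0$.*

*(ii) For the hat loss there are $\eta\in(0,1/2]$ and $\Lambda\ge1$, depending only on $(k,\gamma)$, such that every triple has an $(\eta,\Lambda)$-replacement in which $a'$ has at most one nonzero coordinate.*

The proof is in Appendix B.

**Lemma 7** *Let $1\le n\le\delta p$, with $\delta$ sufficiently small. With probability at least $1-2e^{-\delta p}$,*

$$
\Big\|\sum_i\alpha_iN^{(i)}\Big\|\ge\frac{\sqrt p}{2}\|\alpha\|\ \text{ for all }\alpha\in\mathbb R^n,\qquad
\sum_i\big(1+(V^{(i)})^2+\|\xi^{(i)}\|^2\big)\lesssim\delta p. \tag{4}
$$

**Proof:** Note that $p\ge1/\delta$ is large. The least singular value of an $n\times(p-k)$ standard Gaussian matrix is at least $\sqrt{p-k}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{2\delta p}$. The second bound follows from Chernoff's inequality, since $E\exp((1+V^2+\|\xi\|^2)/4)<\infty$. ∎

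On the event (4), two operations are available.

*Interpolation.* For every $t\in\mathbb R^n$ there is $e$ in the noise space with $e^TN^{(i)}=t_i$ for all $i$ and $\|e\|\le2\|t\|/\sqrt p$. In particular, $e^TN$ can match $b+cV+a^T\xi$ on the labeled sample with

$$\|e\|\lesssim\sqrt\delta\,(|b|+|c|+\|a\|). \tag{5}$$

*Padding.* The noise space contains a unit vector orthogonal to all the $N^{(i)}$. Adding a multiple of it raises $\|\nu\|$ to any prescribed larger value and changes no labeled value.

**Proof of Theorem 1:** Work on the event (4) and fix a minimizer. Put $g_0=f-\sum_{j\ge1}g_j$, so that $g_0,\dots,g_m$ can be varied separately. If $C_3=\infty$, then $g_0=0$ and it is left unchanged. Step 1 shows that each $g_j$ uses at most one cluster feature, up to an error controlled by its noise part. Step 2 shows that the noise parts do not cancel. Step 3 combines the two.

**Step 1:** Fix $j$ and drop it from the notation. For $j\ge1$, take the replacement in Lemma 6(ii). For $j=0$ there is no grouping loss, and we take $b'=b$, $a'=0$ and $s'^2=s^2+\eta^2\|a\|^2$. We claim that

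$$\varrho=\|a-a'\|\lesssim\sqrt\delta\,\|\nu\|. \tag{6}$$

Assume $\varrho>0$. Choose $c'$ with $cc'\ge0$ and

$$c'^2=c^2+s'^2-s^2-\eta^2\varrho^2 .$$

Then $|c'-c|\le\Lambda\varrho$. By (5), some $e$ with $\|e\|\lesssim\sqrt\delta\varrho$ matches $(b-b')+(c-c')V+(a-a')^T\xi$ on the labeled sample.

Suppose that $\|\nu+e\|^2\le\|\nu\|^2+\eta^2\varrho^2$. Pad $\nu+e$ to a vector $\nu'$ for which equality holds, and let $g'$ have coefficients $(b',c',a',\nu')$. Then $g'$ agrees with $g$ on the labeled sample. Since $c'^2+\|\nu'\|^2=s'^2$, the grouping term of (1) does not increase. Moreover,

$$\|g'\|_-^2-\|g\|_-^2\le\big(\Lambda^2-p(1-\eta^2)\big)\varrho^2<0,$$

because $p\ge1/\delta_0$. This contradicts minimality.

Hence $2\|\nu\|\|e\|+\|e\|^2>\eta^2\varrho^2$. For small $\delta_0$ we have $\|e\|^2\le\eta^2\varrho^2/2$, and (6) follows.

**Step 2:** Let $S=\sum_{j\ge0}\|\nu_j\|$ and $\nu_f=\sum_{j\ge0}\nu_j$. We claim that

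$$S\le4\|\nu_f\|. \tag{7}$$

Suppose not. Choose $c_j'$ with $c_jc_j'\ge0$ and $c_j'^2=c_j^2+\frac34\|\nu_j\|^2$. Then $\sum_j|c_j-c_j'|\le S$. By (5), some $e$ with $\|e\|\le S/4$ matches $\sum_j(c_j-c'_j)V$ on the labeled sample.

The vector $\|\nu_j\|(\nu_f+e)/S$ has norm at most $\|\nu_j\|/2$. Pad it to a vector $\nu_j'$ of exactly that norm, and replace each $(c_j,\nu_j)$ by $(c'_j,\nu'_j)$. This preserves the labeled values of $f$ and the law of every $g_j(X)$. It changes $\|g_j\|_-^2$ by $\frac34(1-p)\|\nu_j\|^2$. Since $S>0$, the cost decreases strictly, which is a contradiction.

**Step 3:** The vector $\bar a=\sum_ja_j'$ has at most $m$ nonzero coordinates. By (6) and (7), the cluster coefficients of $f$ satisfy $\|a_f-\bar a\|\lesssim\sqrt\delta\|\nu_f\|$.

Let $W=(a_f-\bar a)^T\xi$ and $\bar f=f-W$. Then $GE(\bar f)\ge\epsilon_{k,m}$. If $\nu_f=0$, then $f=\bar f$. Otherwise, conditioning on $(V,\xi)$ gives

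$$P(\mathrm{Sign}f\ne\mathrm{Sign}\bar f)\le P(|\bar f|\le|W|)\le E|W|/\|\nu_f\|\lesssim\sqrt\delta .$$

This proves the theorem. ∎

**Proof of Theorem 2:** We have $P(|V|>|\xi_1|)=z_\gamma/2$. So the best classifier that depends only on $\xi_1$ has error $z_\gamma/4$, and $\epsilon_{1,0}=1/2-z_\gamma/4\ge z_\gamma/4$.

Work on the event (4) and write a minimizer $f$ as in (3). Here $\tau=s$.

If $s<\theta A$, the signs of $f$ and $b+a\xi_1$ differ with probability at most $2\theta\sup q$. Fix $\theta\le1/4$ so that this is at most $\varepsilon$.

If $s\ge\theta A$, apply Step 1 with the replacement of Lemma 6(i). It gives $|a|\lesssim\sqrt\delta\|\nu\|$. As in Step 3, $\epsilon_{1,0}-GE(f)\lesssim\sqrt\delta$, and the right side is at most $\varepsilon$ for small $\delta$. ∎

The upper bounds use the Rademacher margin bound (Bartlett and Mendelson, 2002) in the following form. Let $\Phi=(X,\xi)$, so that $E\|\Phi\|^4\lesssim1$. Let $P_n$ denote the average over the labeled sample. For fixed $B,t>0$, with probability at least $1-e^{-2nt^2}$, all $f=b+\omega^T\Phi$ with $|b|,\|\omega\|\le B$ satisfy

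$$GE(f)-P_n\ell(Yf)-t\lesssim B/\sqrt n. \tag{8}$$

**Proof of Theorem 3:** We may assume that $n$ exceeds a large constant. Dividing (1) by $C_1n$ gives

$$P_nL(Yf)+\frac{2C_2}{p\rho^3}\sum_{j\ge1}\mathcal U(g_j)+\rho^{-3}\|g_0\|^2+\frac{1}{p\rho^3}\sum_{j\ge1}\|g_j\|_-^2 .$$

Consider the comparator $g_j=\rho\xi_j$, $g_0=\rho V$. Its grouping losses vanish because $\rho\gamma\ge1$. Its value is $P_nL(\rho Yf_m)+(m+1)/\rho\lesssim1$. Also,

$$E\ell(\rho Yf_m)\le\epsilon_{k,m}+P(|f_m|\le1/\rho)\le\epsilon_{k,m}+1/\rho .$$

By Chebyshev's inequality, the following hold outside an event of probability $\lesssim n^{-1/2}$:

- $P_n\|\Phi\|^2\lesssim1$.
- Both class frequencies are at least $1/2-n^{-1/5}$.
- $P_n\ell(\rho Yf_m)\le\epsilon_{k,m}+2n^{-1/5}$.

Now take any $(f,g_1,\dots,g_m)$ whose cost is at most that of the comparator. Then

$$\|g_0\|^2\lesssim\rho^3,\qquad \|g_j\|_-^2\lesssim p\rho^3,\qquad \mathcal U(g_j)\lesssim p\rho^3/C_2\quad(j\ge1), \tag{9}$$

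$$P_n\ell(Yf)-\epsilon_{k,m}\lesssim n^{-1/5}. \tag{10}$$

For the hinge loss, (10) uses $\ell\le L$, with equality at the comparator because $m=k$.

Any representation $f=b+\omega^T\Phi$ has $|b|\lesssim\|\omega\|$. Indeed, if $|b|>B\|\omega\|$, then $f$ has the sign of $b$ on all but a fraction $P_n\|\Phi\|^2/B^2$ of the labeled sample. For a large constant $B$, this contradicts (10), since $\epsilon_{k,m}<1/2$.

Apply this first to the representation of $f$ through $X$ alone. With (9), it confines all the functions, including their intercepts, to a compact set determined by $(n,p,k,\gamma)$. In particular, a minimizer exists.

On the part of this compact set where $c^2+p\|\nu\|^2\ge1$, the continuous function $\mathcal U$ is positive, and hence bounded away from zero. For $C_2$ above a threshold, (9) therefore forces $c_j^2+p\|\nu_j\|^2<1$ for all $j\ge1$.

Since also $\|a_j\|\lesssim\rho^{3/2}$, we can write $f=b+\omega^T\Phi$ with $\|\omega\|\lesssim\rho^{3/2}$, and then $|b|\lesssim\rho^{3/2}$. The result follows from (10) and from (8) with $t=n^{-1/5}$. ∎

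**Proof of Corollary 4:** Part (i) follows from Theorem 3 and, when $m<k$, Theorem 1 with $\delta=n/p$. Theorems 1–3 also give the $O(1)$ and $\Omega(p)$ bounds.

For the $O(p)$ bound, take $C_2=0$ and $C_1$ large. The labeled sample is separable, so a minimizer has no training error. By the Vapnik–Chervonenkis bound (Vapnik, 1998), $O(p)$ labels suffice for all such linear classifiers to reach any fixed error with probability at least $1/2$. ∎

**Proof of Theorem 5:** Write $\widehat P$ and $\widehat{\mathcal U}$ for averages over the unlabeled sample, and $\mathcal U$ for the population loss.

For a class of sets of VC dimension $O(p)$, the uniform deviation of $\widehat P$ from $P$ is $O(\sqrt{p/n_u})$ with probability at least $1-e^{-p}$. This follows from Theorem 8.3.23 of Vershynin (2018) and the bounded differences inequality. Hence, with probability tending to one,

$$\sup_{g,t}\big|\widehat P(|g|\le t)-P(|g|\le t)\big|\lesssim p^{-4}. \tag{11}$$

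With probability tending to one, every unlabeled vector $(V,\xi,N)$ also has norm at most $2\sqrt p$. Let $\sigma(g)^2=c^2+\|a\|^2+\|\nu\|^2$. Write $\mathcal U(g)=\int_0^1P(|g|\le t)\,dt$. Use (11) for $t\le2\sqrt p\,\sigma(g)$ and the Gaussian tail bound beyond that point. This gives, for all $g$,

$$|\widehat{\mathcal U}(g)-\mathcal U(g)|\lesssim p^{-7/2}\sigma(g). \tag{12}$$

Steps 1–3 prove (i), and Step 4 proves (ii).

**Step 1:** We bound the norm of a minimizer. Put $\delta=\delta_1/\log n_u$. Then (4) holds with probability tending to one.

Choose $e$, depending only on the labeled sample, so that $g^\circ=2\xi_1/\gamma+e^TN$ equals $Y_i$ at every labeled instance and $\|e\|\lesssim\sqrt\delta$. With probability at least $1-2/n_u$, all unlabeled instances satisfy $|e^TN|\le2\|e\|\sqrt{\log n_u}$. The right side is at most one for small $\delta_1$.

Both losses then vanish at $f=g=g^\circ$. So every minimizer $(f,g)$ has $\|g\|^2\le\|g^\circ\|^2\lesssim p$.

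**Step 2:** Suppose that a minimizer has $GE(f)<1/50$. We locate its coefficients.

The law of $(V,\xi,N)$ is within $1.6\gamma$ of the standard normal law in total variation. Under the standard normal law, two homogeneous classifiers disagree with probability equal to their angle divided by $\pi$. The coefficient vectors of $f$ and $f_k$ therefore make an angle of at most $0.1$. Consequently, for some $\lambda>0$,

$$|c_f-\lambda|\le\lambda/5,\qquad |a_{f,i}-\lambda|\le\lambda/5\ \ (i\le k),\qquad \|\nu_f\|\le\lambda/5 .$$

The weight vector of $h=f-g$ has the form $\sum_i\alpha_iX_i$, since otherwise projection would lower the cost. Thus

$$c_h=\sum_i\alpha_iV^{(i)},\qquad a_h=\frac1p\sum_i\alpha_i\xi^{(i)},\qquad \nu_h=\frac1p\sum_i\alpha_iN^{(i)}.$$

By (4), for small $\delta$, we have $\|a_h\|\le\|\nu_h\|/10$ and $|c_h|\le p\|\nu_h\|$. Also $\|\nu_h\|\le\|\nu_g\|+\lambda/5$. It follows that

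$$|a_{g,i}-\lambda|\le\lambda/4+\|\nu_g\|/10\qquad(i\le k). \tag{13}$$

Put $\varrho^2=\|a_g\|^2+\|\nu_g\|^2$. The preceding bounds give $\varrho\ge\lambda/2$ and $|c_g|\le2p\varrho$.

Let $A,\tau,s$ refer to $g$. If $k=2$, then (13) for the smaller coefficient gives $\tau\ge\lambda/2$. If $k=1$, then $g=f$ and $\tau\ge|c_f|\ge\lambda/2$. In both cases (13) yields $A\le4\tau$.

Define the decreasing function $J(v)=EU(\sqrt v\,G)$. Lemma 6(i), with $\theta=1/4$, gives

$$\mathcal U(g)\ge J(v),\qquad v=s^2+\Lambda^2\varrho^2,\qquad \varrho^2\le v\lesssim\min(p,\ p^2\varrho^2).$$

**Step 3:** We construct a pair with lower cost. Choose $c'$ with $c'c_g\ge0$ and $c'^2=v+\varrho^2$. Then $0\le c'^2-c_g^2\le(\Lambda^2+2)\varrho^2$.

By (5), some $e$ with $\|e\|\lesssim\sqrt\delta\varrho$ matches $(c_g-c')V+a_f^T\xi$ on the labeled sample. Put

$$g'=c'V+(\nu_f+e)^TN,\qquad h'=c_hV .$$

Then $g'+h'$ agrees with $f$ on the labeled sample, and $\|h'\|\le\|h\|$. For small $\delta$ we have $\|\nu_f+e\|\le\varrho/2$, so $\|g'\|<\|g\|$ for large $p$.

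Next, $-J'(w)=w^{-1/2}(\phi(0)-\phi(w^{-1/2}))\gtrsim w^{-1/2}\min(1,1/w)$. Therefore

$$\mathcal U(g)-\mathcal U(g')\ge J(v)-J(v+\varrho^2)\gtrsim\frac{\varrho^2}{p\sqrt v}\gtrsim p^{-3}\sqrt v .$$

Both $\sigma(g)$ and $\sigma(g')$ are at most $2\sqrt v$. By (12), $\widehat{\mathcal U}(g')\le\widehat{\mathcal U}(g)$ for large $p$. This contradicts minimality and proves (i).

**Step 4:** For (ii), compare with $g_j=\xi_j/\gamma$ and $g_0=V/\gamma$. Their cost is

$$P_nL(Yf_k/\gamma)+\gamma+kp/(2\gamma^2),$$

and $EL(Yf_k/\gamma)\le\gamma$. At a minimizer, each grouping function therefore has $A_j\lesssim1$, $s_j\lesssim\sqrt p$ and $\widehat{\mathcal U}(g_j)\lesssim p^{-6}$.

Suppose that $\Delta=1-\gamma A_j\ge p^{-8/7}$. Consider the event that all $|\xi_i|\le\gamma(1+\Delta/4)$, that the two cluster terms have opposite signs if both are nonzero, and that the Gaussian part of $g_j$ is at most $\Delta/4$ in absolute value. On this event $|g_j|\le1-\Delta/2$. Thus

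$$P(|g_j|\le1-\Delta/2)\gtrsim\Delta^3/\sqrt p\ge p^{-55/14}.$$

On the other hand, $\widehat P(|g_j|\le1-\Delta/2)\le2\widehat{\mathcal U}(g_j)/\Delta\lesssim p^{-4}$. This contradicts (11) for large $p$.

Hence $pA_j^2\ge p/\gamma^2-o(1)$ for each $j$, and the comparison of costs becomes

$$P_nL(Yf)+\gamma^3\|g_0\|^2+\frac12\sum_{j\ge1}\big(\|g_j\|^2-pA_j^2\big)\le2\gamma+o_P(1).$$

Every term on the left is nonnegative. With probability tending to one, it follows that $f=\omega^T\Phi$ with $\|\omega\|\lesssim1$. Since $\ell\le L$, (8) with $t=n^{-1/4}$ completes the proof. ∎

## Appendix B. Proof of Lemma 6

The case $a=0$ is trivial. By symmetry, assume $a_1=A>0$ and $b\ge0$. Write

$$g=b+A\xi_1+T,\qquad T=W+sG,\qquad W=\sum_{i\ge2}a_i\xi_i,$$

and put $r^2=\sum_{i\ge2}a_i^2$ and $d=\gamma A-b$. Then $\tau^2=r^2+s^2$. When $d>0$, it is the distance from zero to the support of $b+A\xi_1$.

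Let $K_\alpha(z)=(1-|z|^\alpha)_+$ for $\alpha\in\{1,2\}$, so that $K_1\le K_2\le2K_1$. Let $H(x)=EK_1(x+A\xi_1)$.

For $t\ge0$ we have

$$
2^{-k}P(\tau|G|>t)\le P(|T|>t)\le z_\gamma^{-k}P(\tau|G|>t),\qquad P(|T|\le t)\le z_\gamma^{-k}P(\tau|G|\le t). \tag{14}
$$

The upper bounds hold because $q\le\phi/z_\gamma$. For the lower bound, all terms of $T$ have the same sign with probability at least $2^{-k}$, independently of their magnitudes, and $|\xi_i|$ stochastically dominates $|G|$. The same inequalities hold for $(W,r)$ in place of $(T,\tau)$.

The next two lemmas treat the cases in which zero does not, and does, lie well inside the gap.

**Lemma 8** *Let $\theta\in(0,1/4]$ and $s\le\theta A$. Suppose that $d\le2/3$ or $\tau\ge\theta d$. For a sufficiently large $\Lambda=\Lambda(k,\gamma,\theta)$ and $\alpha\in\{1,2\}$, we have $EK_\alpha(g')\le EK_\alpha(g)$ in both of the following cases:*

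*(a) $g'=b+\Lambda A+\sqrt{s^2+\theta^2A^2}\,G$;*

*(b) $b=0$ and $g'=\sqrt{s^2+\Lambda^2A^2}\,G$.*

**Proof:** Put $M=\min(A,1/A)$ and $y=(b-1)_+/A$. We first show that

$$EK_1(g)\gtrsim Me^{-2y^2}. \tag{15}$$

Let $x\ge x_0=\max(0,\gamma A-2/3)$. In the formula $H(x)=A^{-1}\int K_1(t)\,q((x-t)/A)\,dt$, restrict the integral as follows.

- If $A\ge1/6$, use $t\in[-5/6,-2/3]$, where $K_1\ge1/6$.
- If $A<1/6$, use $t\in[\min(x,1)-2A,\ \min(x,1)-A]$, where $K_1\ge A$.

In both ranges, $\gamma\le(x-t)/A\le(x-1)_+/A+12$. Hence

$$H(x)\gtrsim M\exp\big(-(x-1)_+^2/A^2\big).$$

If $d\le2/3$, the event $\{b+T\ge x_0\}$ contains $\{T\ge0\}$. Otherwise it contains $\{T\ge d\}$, and $\tau\ge\theta d$. By (14), its probability is $\gtrsim1$ in either case. Since $\tau^2\le kA^2$, this remains true after intersecting with $\{T\le BA\}$ for a large constant $B$. On the intersection, $(b+T-1)_+/A\le y+B$, and (15) follows.

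Let $\kappa_0$ be a constant with $E(g-b)^2\le\kappa_0^2A^2$. Then $EK_\alpha(g)\ge1-(b+\kappa_0A)^\alpha$. By Jensen's inequality, $EK_\alpha(g')\le1-(E\min(1,|g'|))^\alpha$. So the conclusion holds whenever

$$E\min(1,|g'|)\ge b+\kappa_0A. \tag{16}$$

In case (a), the standard deviation $s'$ of $g'$ lies in $[\theta A,A/2]$. If $b+\Lambda A/2\le1$, then $E\min(1,|g'|)\ge b+\Lambda A/2-A/2$, and (16) holds for large $\Lambda$.

Otherwise $t=(b+\Lambda A-1)/s'\ge2y+\Lambda$. We have $E(1-g')_+\le s'\phi(t)$, and the density of $g'$ on $[-1,1]$ is at most $\phi(t)/s'$. Therefore

$$EK_\alpha(g')\le2\min(s',1/s')\,\phi(t)\le\frac{2M}{\theta}e^{-2y^2-\Lambda^2/2}.$$

For large $\Lambda$, this is below the bound (15).

In case (b), $E\min(1,|g'|)\ge0.3\min(1,\Lambda A)$. This gives (16) if $\kappa_0A\le0.3$ and $\Lambda$ is large. If $\kappa_0A>0.3$, then (15) gives $EK_\alpha(g)\gtrsim1/A$, while $EK_\alpha(g')\le1/(\Lambda A)$. Again a large $\Lambda$ suffices. ∎

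**Lemma 9** *There are $\theta,\eta\in(0,1/4]$, depending only on $(k,\gamma)$, such that $d>2/3$ and $\tau\le\theta d$ imply*

$$EK_1\big(b+A\xi_1+\sqrt{s^2+\eta^2r^2}\,G\big)\le EK_1(g).$$

**Proof:** Assume $r>0$, since otherwise there is nothing to prove. The constants in this proof do not depend on $\theta$. Define

$$\bar H(x)=\frac{H(b+x)+H(b-x)}{2},\qquad D(x)=P(|T|>x)-P\big(\sqrt{s^2+\eta^2r^2}\,|G|>x\big).$$

We must show that $\int_0^\infty\bar H'(x)D(x)\,dx\ge0$.

**Step 1:** We bound $\bar H'$. Let $q_A$ be the density of $A\xi_1$. Then

$$\bar H(x)=\int\tfrac12\big[K_1(t-b-x)+K_1(t-b+x)\big]\,q_A(t)\,dt .$$

For $|t|\ge\gamma A$, the expression in brackets is even and convex in $x\in[-d,d]$. It is therefore nondecreasing on $[0,d]$.

For $t=\gamma A+\zeta$ with $0\le\zeta\le1/2$, its increase from $x=d/2$ to $x=d$ is $\min(1-\zeta,d/2)\ge1/3$. At these points $q_A(t)\gtrsim1/A$, because $A\ge d>2/3$. Hence

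$$\bar H'\ge0\ \text{ on }[0,d],\qquad \bar H(d)-\bar H(d/2)\gtrsim1/A. \tag{17}$$

The density $q_A$ has jumps at $\pm\gamma A$, and its derivative is $O(A^{-2})$ elsewhere. Thus

$$H'(x)=\frac{q(\gamma)}{A}\big[K_1(x-\gamma A)-K_1(x+\gamma A)\big]+O(A^{-2}).$$

The jump terms that enter $\bar H'(x)$ with a negative sign are $K_1(b+x+\gamma A)$ and $K_1(x+d)$. Both vanish for $x\ge d$, since their arguments are at least $2d>1$. So

$$-\bar H'(x)\lesssim A^{-2}\qquad(x\ge d). \tag{18}$$

**Step 2:** We show that $D\ge0$. For small $\eta$, $|W|$ stochastically dominates $\eta r|G|$. To check this, put $t_0=z_\gamma^k/2$ and take $\eta\le t_0$. For $t\le t_0$, (14) gives

$$P(|W|\le tr)\le z_\gamma^{-k}t\le\tfrac12\min(1,t/\eta)\le P(\eta|G|\le t).$$

For $t\ge t_0$ and small $\eta$,

$$P(\eta|G|>t)\le e^{-t_0^2(\eta^{-2}-1)/2}P(|G|>t)\le2^{-k}P(|G|>t)\le P(|W|>tr).$$

Let $Q_x(w)=P(|w+sG|>x)-P(s|G|>x)$. This function is nonnegative, even, and nondecreasing in $|w|$. With $G'$ another independent standard normal variable,

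$$D(x)=EQ_x(W)-EQ_x(\eta rG')\ge0 .$$

**Step 3:** We show that $D$ decays quickly beyond $d$. Put $R_x(v)=P(\sqrt v\,|G|>x)$ and

$$D_0(x)=EQ_x(rG')=R_x(\tau^2)-R_x(s^2)=\int_{s^2}^{\tau^2}xv^{-3/2}\phi(x/\sqrt v)\,dv .$$

By (14), $2^{-k}D_0(x)\le EQ_x(W)\le z_\gamma^{-k}D_0(x)$.

Let $x\in[d/2,d]$. The function $R_x$ is convex on $[0,x^2/3]$, and this interval contains $\tau^2$. Hence $EQ_x(\eta rG')\le\eta^2D_0(x)$. Taking $\eta^2\le2^{-k-1}$ gives $D(x)\ge2^{-k-1}D_0(x)$. Therefore

$$\int_d^\infty D\le z_\gamma^{-k}\int_{s^2}^{\tau^2}v^{-1/2}\phi(d/\sqrt v)\,dv\le z_\gamma^{-k}\frac{\tau^2}{x}D_0(x)\lesssim\theta^2A\,D(x).$$

Combining this with (17) and (18), we obtain constants $\kappa_1,\kappa_2>0$ such that

$$\int_0^\infty\bar H'D\ \ge\ \frac{\kappa_1-\kappa_2\theta^2}{A}\,\inf_{[d/2,\,d]}D .$$

The right side is nonnegative for small $\theta$. ∎

**Proof of Lemma 6:** We first note that Gaussian smoothing preserves admissibility. Let $U(z)=F(z^2)$ and $\sigma>0$. By the Poisson representation of the noncentral chi-square law, $(\sqrt v+\sigma G)^2$ has the law of

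$$S_v=\sigma^2\Big(G^2+\sum_{i\le\Pi_v}E_i\Big).$$

Here $\Pi$ is a Poisson process of rate $1/(2\sigma^2)$, and the $E_i$ are independent $\chi^2_2$ variables. The process $S_v$ has nonnegative, stationary, independent increments. Since $F$ is convex, $EF(S_{v+w})-EF(S_v)$ is nondecreasing in $v$ for each $w>0$. So the continuous function $v\mapsto EF(S_v)$ is convex. It is also nonincreasing with limit zero.

Furthermore, the identity $F(v)=\int(w-v)_+\,F''(dw)$ shows that every admissible function is a nonnegative mixture of the functions $K_2(\cdot/t)$, $t>0$.

For (i), put $s_1=\min(s,\theta A)$ and $s_2^2=s^2-s_1^2$. Let $\tilde g=b+a^T\xi+s_1G$, and let $\widetilde U(x)=EU(x+s_2G)$. Then $EU(g)=E\widetilde U(\tilde g)$, and $\widetilde U$ is admissible.

The variable $\tilde g$ satisfies $s_1\le\theta A$ and $\sqrt{r^2+s_1^2}\ge\theta A\ge\theta d$. These conditions are invariant under scaling. Apply Lemma 8 with $\alpha=2$ to $\tilde g/t$ for every $t>0$, using case (b) if $b=0$ and case (a) otherwise. Integrating over the mixture that represents $\widetilde U$ gives a replacement with $a'=0$. The required bounds on $b'$ and $s'$ hold with $\eta=\theta/\sqrt k$, because $A\le\|a\|\le\sqrt kA$.

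For (ii), take $\theta$ from Lemma 9. If $\tau\ge\theta A$, use part (i). Otherwise $s\le\theta A$. If in addition $d\le2/3$ or $\tau\ge\theta d$, Lemma 8 with $\alpha=1$ gives a replacement with $a'=0$. In the remaining case, Lemma 9 gives a replacement that keeps only $a_1$, with $b'=b$ and $\varrho=r$. Take the smallest $\eta$ and the largest $\Lambda$ among the three cases. ∎

## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Machine Learning Research*, 3:463–482, 2002.

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *J. Machine Learning Research*, 7:247–282, 2006.

O. Chapelle and A. Zien. Semi-supervised classification by low density separation. In *AISTATS*, 2005.

Y. Chen, C. Wei, A. Kumar and T. Ma. Self-training avoids using spurious features under domain shift. In *NeurIPS*, 2020.

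M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

Y. Grandvalet and Y. Bengio. Semi-supervised learning by entropy minimization. In *NIPS*, 2004.

J. H. Krijthe and M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In *NeurIPS*, 2018.

I. Kuzborskij and F. Orabona. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 106:171–195, 2017.

A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. In *ICML*, 2020.

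A. Ţifrea, G. Yüce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. In *NeurIPS*, 2023.

V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wang and X. Shen. Large margin semi-supervised learning. *J. Machine Learning Research*, 8:1867–1891, 2007.

J. Wang, X. Shen and W. Pan. On transductive support vector machines. *Contemporary Mathematics*, 443, 2007.
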